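# The Fully Mixed Equilibrium Is the Worst Equilibrium on Identical Shareable Arms in All but Finitely Many Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When selfish agents choose among shareable resources at random, their independent choices create congestion. The Fully Mixed Nash Equilibrium (FMNE) conjecture states that the expected maximum load is largest in the equilibrium where every agent uses every resource. It is false for weighted agents. For $N$ identical players and $K$ identical arms, it was known when $N=2$ or $K=2$, and otherwise only up to a constant factor. We prove it for all but finitely many pairs $(N,K)$, with no assumption relating $N$ to $K$. The result holds simultaneously for every nondecreasing convex function of the maximum load, and infinitely many examples show that convexity cannot be dropped. The proof describes each equilibrium by thresholds and shares the cost of an overloaded arm equally among its players. For profiles with equal expected loads, we obtain stochastic domination for every $N$ and $K$.

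## 1 Introduction

Agents often choose among shareable resources without coordination, as when jobs choose servers or transmitters choose channels. The most crowded resource then determines both the longest delay and the smallest share. Such a game has many mixed Nash equilibria, so a worst-case analysis needs to know which of them is the most crowded.

The standard model is that of Koutsoupias and Papadimitriou (1999). The FMNE conjecture, formulated by Gairing et al. (2005a) after the work of Fotakis et al. (2002), says that the fully mixed equilibrium maximizes the expected maximum load. Fischer and Vöcking (2007) refuted it using players of different weights. This leaves the basic case of identical players on identical arms. There the conjecture says that no equilibrium is worse than throwing $N$ balls uniformly into $K$ bins. To our knowledge, the published results cover two players or two arms (Lücking et al., 2003; Feldmann et al., 2010), pure equilibria, and bounds that lose a constant factor (Fotakis et al., 2002; Gairing et al., 2005a).

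In this paper, we prove the exact inequality whenever $N+K$ exceeds an absolute constant. This includes the classical case $N=K$, games with far fewer players than arms, and games with far more. We do not compute the constant, and the finitely many smaller games are not settled in general.

Our choice of problem was prompted by the analysis of shareable arms by Xu et al. (2023). They describe pure equilibria by a threshold. They then bound the welfare of a symmetric mixed equilibrium by comparing each player's equal share with that threshold. We give every player a threshold and apply equal sharing to the event that an arm is overloaded. This shows that any other equilibrium has fewer overloaded arms in expectation than the fully mixed one, by a margin proportional to its total threshold deficit. The margin can be tiny, so the main task is to bound the effect of the dependence between arms by a small multiple of the same deficit.

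Our contributions are the following.

- We prove the FMNE conjecture for identical players and arms in all but finitely many games, and show that the worst equilibrium is unique in these games.
- We prove it in the increasing convex order, which covers all moments of the maximum load at once. We show that the usual stochastic order fails for infinitely many sizes.
- For profiles with equal expected loads, we prove stochastic domination in games of every size.

## 2 Preliminaries

### 2.1 Basic Setting

There are $N\ge2$ players and $K\ge2$ identical arms. A profile is a matrix $P=(p_{ik})$ whose row $p_i$ is the distribution from which player $i$ independently draws an arm. Let $M_k$ be the number of players on arm $k$, and put
$$X=\max_k M_k,\qquad L_k=\mathbb E[M_k]=\sum_i p_{ik}.$$
Each player minimizes the expected load of the chosen arm. For player $i$ on arm $k$, this is $1+L_k-p_{ik}$.

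**Definition 2.1 (Nash equilibrium).** A profile $P$ is a Nash equilibrium if $p_{ik}>0$ implies $L_k-p_{ik}\le L_j-p_{ij}$ for every arm $j$.

The uniform profile $U$, with all entries $1/K$, is the only equilibrium whose entries are all positive. It is called the fully mixed equilibrium.

*Remark 2.1.* In Xu et al. (2023), a player on an arm of unit reward earns $1/M_k$ in expectation, so $1/X$ is the smallest share. That game has the same pure equilibria as ours. Mixed equilibria are defined here with the linear cost, as in the conjecture.

**Other mathematical notations.** We write
$$\lambda=\frac NK,\qquad \theta^*=\frac{N-1}K,\qquad \nu=\min\{1,\lambda\},\qquad \delta_k=L_k-\lambda,$$
$$q_t=\mathbb P[\mathrm{Bin}(N,1/K)>t],\qquad \Lambda_t=Kq_t .$$
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The vectors $M^{-i}$ and $M^{-il}$ are the loads without player $i$, and without players $i$ and $l$. For a function $f$ of the loads, $\Delta_kf(y)=f(y+e_k)-f(y)$, $\nabla f=(\Delta_kf)_k$ and $\nabla^2f=(\Delta_j\Delta_kf)_{j,k}$.

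### 2.2 Evaluation Metrics

For integers $t,T\ge0$, define
$$V_t(P)=\mathbb P_P[X\le t],\qquad F_T(P)=\mathbb E_P[\max\{T,X\}]=T+\sum_{t\ge T}\bigl(1-V_t(P)\bigr).\tag{1}$$

**Expected maximum load.** The conjecture states that $F_0(P)\le F_0(U)$ for every equilibrium $P$.

**Increasing convex order.** A nondecreasing convex function $\varphi$ on $\{0,\dots,N\}$ is a constant plus a nonnegative combination of the functions $\max\{T,\cdot\}$. Hence $\mathbb E_P[\varphi(X)]\le\mathbb E_U[\varphi(X)]$ for all such $\varphi$ exactly when $F_T(P)\le F_T(U)$ for all $T$.

**Stochastic order.** The strongest of the three comparisons is $V_t(P)\ge V_t(U)$ for all $t$.

## 3 Proposed Methods

Section 3.1 describes equilibria by thresholds. Section 3.2 uses them to count overloaded arms. Section 3.3 gives the interpolation that handles dependence, and Section 3.4 states the main results.

### 3.1 Nash Equilibria and Their Thresholds

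For an equilibrium $P$, define the threshold of player $i$ and the total deficit by
$$\theta_i=\min_k\,(L_k-p_{ik}),\qquad G=\sum_i(\theta^*-\theta_i).$$
On every arm that player $i$ uses, the expected number of other players is exactly $\theta_i$. We call $P$ *reduced* if $L_k<\lambda$ for every arm $k$ that only one player uses.

**Proposition 3.1.** *Every equilibrium satisfies $\theta_i\le\theta^*$ for all $i$, and*
$$G=\|P-U\|^2-\|\delta\|^2,\qquad \|\delta\|_1\le 4G/\lambda .$$
*If $P$ is reduced, then $p_{ik}\le\nu$, $|\delta_k|\le\nu$, $\|\delta\|^2\le4G$ and $\|P-U\|^2\le5G$. If also $P\neq U$, then $G\ge1/(5K^2)$.*

*Remark 3.1.* See Appendix A.1 for the proof. The inequality $\theta_i\le\theta^*$ is known (Gairing et al., 2005a). The useful feature is that even the $\ell_1$ imbalance is controlled by the quadratic quantity $G$.

### 3.2 Averaging Allocation of Overloads

Charge one unit to each arm with more than $t$ players, and divide the charge equally among those players. Each player's expected charge can then be bounded in terms of that player's threshold.

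**Proposition 3.2.** *Suppose that $t\ge\lambda+3$, or that $t\ge2$ and $\lambda\le1/3$. Then every equilibrium satisfies*
$$\sum_k\mathbb P_P[M_k>t]\le\Lambda_t\Bigl(1-\frac{G}{N\theta^*}\Bigr)\le\Lambda_t-\frac{q_tG}{\lambda^2}.$$

*Remark 3.2.* See Appendix A.2 for the proof. It combines equal-share accounting, similar to that of Xu et al. (2023), with the averaging argument of Hoeffding (1956).

### 3.3 Interpolation to the Fully Mixed Equilibrium

Let $P_s=U+s(P-U)$ for $0\le s\le1$, and let $\mathbb E_s$ denote expectation under $P_s$. For a pair of players $(i,l)$, write $d=p_i-p_l$. For a quantity $Z$ that depends on the pair, write $\langle Z\rangle=\frac1{2N}\sum_{i\ne l}Z$.

**Proposition 3.3.** *For every function $f$ of the loads,*
$$\frac{\mathrm d}{\mathrm ds}\mathbb E_s[f(M)]=\delta\cdot\frac1N\sum_i\mathbb E_s[\nabla f(M^{-i})]-s\,\bigl\langle d^\top\mathbb E_s[\nabla^2f(M^{-il})]\,d\bigr\rangle.\tag{2}$$
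*If $P$ is a reduced equilibrium, then*
$$G\le\langle\|d\|^2\rangle=\|P-U\|^2-\|\delta\|^2/N\le5G,\qquad\langle|d_k|\rangle\le2\lambda.\tag{3}$$

The proof is in Appendix A.3.

### 3.4 Theoretical Analysis

Call a profile *balanced* if $L_k=\lambda$ for every $k$.

**Theorem 3.4.** *For all $N$, $K$ and $t$, every balanced profile satisfies $V_t(P)\ge V_t(U)$.*

*Remark 3.3.* See Appendix A.4 for the proof, which is a short deduction from results of Gurvits (2009) and Brändén and Huh (2020). The case $N=K$, $t=1$ is the van der Waerden inequality for permanents.

**Theorem 3.5 (Main result).** *There is an absolute constant $N_0$ such that the following holds whenever $N+K\ge N_0$. For every Nash equilibrium $P$ and every nondecreasing convex function $\varphi$,*
$$\mathbb E_P[\varphi(X)]\le\mathbb E_U[\varphi(X)].$$
*Moreover, $\mathbb E_P[X]<\mathbb E_U[X]$ unless $P=U$.*

*Remark 3.4.* See Appendix A.5 for the proof. The constant $N_0$ does not depend on $\varphi$. The choice $\varphi(x)=x$ is the FMNE conjecture. It shows that the mixed price of anarchy of these games is exactly $\mathbb E_U[X]/\lceil N/K\rceil$. The choice $\varphi(x)=x^2$ is the social cost that Feldmann et al. (2010) treated for two arms.

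## 4 Synthetic Examples

**Example 4.1 (The deficit can be tiny).** Let $N,K\ge3$. Player 1 is uniform on arms $2,\dots,K$. Every other player uses $(\alpha,\beta,\dots,\beta)$, where
$$\alpha+(K-1)\beta=1,\qquad \alpha-\beta=\frac1{(N-2)(K-1)}.$$
Those players are indifferent among all arms, and player 1 strictly prefers to avoid arm 1. So this is an equilibrium. It is not balanced, and $G=\frac{N-1}{(N-2)K(K-1)}$. The lower bound on $G$ in Proposition 3.1 therefore has the right order.

**Example 4.2 (Convexity is needed).** Let $N=K=8$, with arms $a_1,a_2,a_3,b_1,b_2,c_1,c_2,c_3$. For each $(x,y)\in\{1,2,3\}\times\{1,2\}$, one player chooses $a_x$ with probability $2/3$ and $b_y$ with probability $1/3$. The last two players are uniform on $c_1,c_2,c_3$.

The three kinds of arm have expected loads $4/3$, $1$ and $2/3$. The profile is an equilibrium, with threshold $2/3$ for the first six players and $1/3$ for the last two. Six players use only five arms, so $V_1(P)=0<V_1(U)$. Disjoint copies give such an equilibrium whenever $N=K$ is a multiple of 8. Hence Theorem 3.5 cannot be strengthened to the stochastic order.

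## 5 Related Works

**Selfish load balancing.** Koutsoupias and Papadimitriou (1999) introduced the model, and Mavronicolas and Spirakis (2007) studied its fully mixed equilibria. Koutsoupias et al. (2003) and Czumaj and Vöcking (2007) determined the order of the price of anarchy. Those bounds do not identify the worst equilibrium of a given game.

**The FMNE conjecture.** Fotakis et al. (2002) proved the conjecture up to a constant factor for identical players. Gairing et al. (2005a) compared pure equilibria with the fully mixed one and improved the factor for large $N=K$. Lücking et al. (2003) and Feldmann et al. (2010) obtained exact results with two players or two arms. Gairing et al. (2005b) survey the problem. When the social cost is a sum of convex individual costs, Gairing et al. (2008) showed that the fully mixed equilibrium is the worst for identical players. That result is the closest one to Proposition 3.2, but it involves only the marginal loads. The maximum depends on their joint law.

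**Shareable arms.** Xu et al. (2023) introduced a threshold analysis of equal sharing that resembles Sections 3.1 and 3.2. They study learning and total reward, and do not consider the maximum load.

**Probabilistic tools.** We use the negative dependence of loads proved by Dubhashi and Ranjan (1998); see also Kahn and Neiman (2010). Our treatment of heavily loaded arms is a discrete version of the interpolation proof of the Sudakov–Fernique inequality (see Chatterjee, 2005). The induction used for lightly loaded arms follows the pattern of the local lemma of Erdős and Lovász (1975).

## 6 Conclusion

We showed that, outside a finite set of sizes, the fully mixed equilibrium of identical players on identical arms is the worst one for every nondecreasing convex function of the maximum load. One quantity, the total threshold deficit, controls both the gain over the uniform profile and every error term. For the remaining sizes, the conjecture holds for balanced equilibria, and we leave the unbalanced ones open.

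## A Omitted Proofs

### A.1 Proof of Proposition 3.1

The average of $L_k-p_{ik}$ over $k$ is $\theta^*$, so $\theta_i\le\theta^*$. Next,
$$\sum_i\theta_i=\sum_{i,k}p_{ik}(L_k-p_{ik})=\|L\|^2-\|P\|^2=N\theta^*+\|\delta\|^2-\|P-U\|^2,$$
which is the formula for $G$. Summing $L_k-p_{ik}\ge\theta_i$ over $i$ gives $(N-1)L_k\ge(N-1)\lambda-G$. Since $\sum_k\delta_k=0$, we get $\|\delta\|_1\le2KG/(N-1)\le4G/\lambda$.

Now let $P$ be reduced and let $p_{ik}>0$. If another player $l$ uses arm $k$, then $p_{ik}\le\theta_l<\lambda$. Otherwise $p_{ik}=L_k<\lambda$. Thus $p_{ik}\le\nu$ and $L_k=\theta_i+p_{ik}\le\lambda+\nu$.

Choose an arm $j$ with $L_j\ge\lambda$ and a player $i$ who uses it. Every arm $k$ has $L_k\ge\theta_i=L_j-p_{ij}\ge\lambda-\nu$. Hence $|\delta_k|\le\nu$, so $\|\delta\|^2\le\nu\|\delta\|_1\le4G$ and $\|P-U\|^2\le5G$.

If all entries of $P$ are positive, every $\theta_i$ equals $\theta^*$, so $G=0$ and $P=U$. Otherwise a zero entry gives $\|P-U\|^2\ge K^{-2}$. ∎

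### A.2 Proof of Proposition 3.2

Let $\phi(y)=\mathbb I[y\ge t]/(y+1)$. Equal sharing gives
$$\sum_k\mathbb P[M_k>t]=\sum_{i,k}p_{ik}\,\mathbb E[\phi(M_k^{-i})].\tag{4}$$
When $p_{ik}>0$, the variable $M_k^{-i}$ is a sum of $N-1$ independent Bernoulli variables with total mean $\theta_i$.

**(1) The binomial law maximizes this expectation.** Replace two Bernoulli parameters $p,p'$ by their average. The expectation changes by
$$\tfrac14(p-p')^2\,\mathbb E[\Delta^2\phi(Z)],$$
where $Z$ is the sum of the other variables. We have
$$\Delta^2\phi(t-2)=\frac1{t+1},\qquad\Delta^2\phi(t-1)=-\frac{t+3}{(t+1)(t+2)},$$
and $\Delta^2\phi\ge0$ elsewhere. So the change is nonnegative if
$$\mathbb P[Z=t-1]\le\frac{t+2}{t+3}\,\mathbb P[Z=t-2].\tag{5}$$

Let $r_a$ be the parameters of $Z$, and let $Z^{-a}$ omit the summand $a$. Then $\sum_ar_a\le\lambda$ and
$$(t-1)\,\mathbb P[Z=t-1]=\sum_ar_a\,\mathbb P[Z^{-a}=t-2].$$

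- If $t\ge\lambda+3$, Lemma B.2 gives $\mathbb P[Z^{-a}=t-3]\ge\mathbb P[Z^{-a}=t-2]$. Hence $\mathbb P[Z=t-2]\ge\mathbb P[Z^{-a}=t-2]$. Now (5) follows from $\frac{\lambda}{t-1}\le\frac{t-3}{t-1}\le\frac{t+2}{t+3}$.
- If $\lambda\le1/3$ and $t\ge2$, then $\mathbb P[Z=t-2]\ge\frac23\mathbb P[Z^{-a}=t-2]$. So (5) holds even with the factor $1/2$.

Repeatedly averaging the largest and smallest parameters converges to equal parameters. Therefore $\mathbb E[\phi(M_k^{-i})]\le\Phi(\theta_i)$, where
$$\Phi(\theta)=\mathbb E\bigl[\phi\bigl(\mathrm{Bin}(N-1,\theta/(N-1))\bigr)\bigr].$$

**(2) Comparison of thresholds.** The function $\Phi$ is a nonnegative combination of the terms $\theta^y(1-\frac\theta{N-1})^{N-1-y}$ with $t\le y\le N-1$. For $0<\theta\le\theta^*$, the logarithm of each term has derivative at least $y-\theta\ge1$ with respect to $\log\theta$. Hence $\Phi(\theta_i)\le(\theta_i/\theta^*)\Phi(\theta^*)$.

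Applying (4) to $U$ gives $N\Phi(\theta^*)=\Lambda_t$. Summing over $i$ proves the first inequality. The second follows from $K/(N\theta^*)\ge\lambda^{-2}$. ∎

### A.3 Proof of Proposition 3.3

Let $v_i$ be row $i$ of $P-U$, and let $a_i=\mathbb E_s[\nabla f(M^{-i})]$. The expectation of $f(M)$ is linear in each row, and the entries of $v_i$ sum to zero. So its derivative is
$$\sum_iv_i\cdot a_i=\delta\cdot\frac1N\sum_ia_i+\bigl\langle d\cdot(a_i-a_l)\bigr\rangle .$$
Conditioning on the choice of player $l$ in $a_i$, and of player $i$ in $a_l$, gives $a_i-a_l=-s\,\mathbb E_s[\nabla^2f(M^{-il})]\,d$. This proves (2).

Expanding the square gives the identity in (3), and Proposition 3.1 gives the bounds around it. Finally, $|d_k|\le p_{ik}+p_{lk}$ gives $\langle|d_k|\rangle\le L_k\le2\lambda$. ∎

### A.4 Proof of Theorem 3.4

If $N>Kt$, both sides vanish. Otherwise define
$$h(x)=\sum_{|\alpha|=N,\ 0\le\alpha_k\le t}\frac{x^\alpha}{\alpha!},\qquad f(y)=h\Bigl(\sum_iy_ip_i\Bigr).$$
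The support of $h$ is the intersection of a discrete simplex with a box, so it is M-convex. The coefficient of $y_1\cdots y_N$ in $f$ is $V_t(P)$. Also $V_t(U)=N!\,K^{-N}h(\mathbf 1)$.

The symmetry of $h$ and the weighted AM–GM inequality give $h(x)\ge h(\mathbf 1)\prod_kx_k^\lambda$. Since $P$ is balanced, AM–GM also gives $\sum_ip_{ik}y_i\ge\lambda\prod_iy_i^{p_{ik}/\lambda}$. Hence $f(y)\ge h(\mathbf 1)\lambda^N\prod_iy_i$ for $y>0$. By Lemma B.4,
$$V_t(P)\ge\frac{N!}{N^N}\,h(\mathbf 1)\lambda^N=V_t(U).\qquad∎$$

### A.5 Proofs for Theorem 3.5

#### A.5.1 Basic Notations and Lemmas

In the three lemmas below, $P\neq U$ is a reduced equilibrium. Under every $P_s$, each arm then has expected load at most $\lambda+\nu\le2\lambda$. Each vector $d$ satisfies $\sum_kd_k=0$ and $\|d\|_1\le2$.

For $g(y)=\max\{T,y_1,\dots,y_K\}$, define the sets
$$A=\{k:y_k=g(y)\},\qquad B=\{k:y_k=g(y)-1\}.$$
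Direct computation gives
$$\Delta_kg=\mathbb I[k\in A],\qquad d^\top\nabla^2g\,d=\sum_{k\in B}d_k^2-\sum_{j,k\in A,\ j\ne k}d_jd_k .\tag{6}$$

By Lemma B.1(i), $V_t(U)\le e^{-\Lambda_t}$, so $1-V_t(U)\ge\Lambda_t-\Lambda_t^2/2$. Also $G/(N\theta^*)\ge1/(5KN^2)$. For every $t$ covered by Proposition 3.2, a union bound therefore gives
$$\Lambda_t\le\frac1{3KN^2}\quad\Longrightarrow\quad V_t(P)\ge V_t(U).\tag{7}$$

**Lemma A.1.** *There is an absolute constant $C_0$ such that, if $K\ge C_0N^5$, then $F_T(P)\le F_T(U)$ for all $T$, strictly for $T=0$.*

For the other two lemmas, assume that $K<C_0N^5$ and that $N$ is large. Put $\ell=\log N$. Call a level $t$ *low* if $\Lambda_t>\ell^2$, *high* if $\Lambda_t<N^{-8}$, and *middle* otherwise. We record two facts.

**(a) Every high level satisfies $V_t(P)\ge V_t(U)$.** If $\lambda>1/3$ and $t<\lambda+3$, then $q_t$ is at least a positive absolute constant, by the Poisson and normal limits of the binomial law. If $\lambda\le1/3$, then $\Lambda_1\ge N^2/(4K)>N^{-8}$. So every high level is covered by Proposition 3.2, and (7) applies.

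**(b) The first level with $\Lambda_t\le\ell^2$ and the first level with $\Lambda_t\le1/2$ are middle.** We have $\Lambda_0\ge1$ and $\Lambda_{N-1}\le1/2$. The ratio of consecutive binomial probabilities gives $\Lambda_t\ge\Lambda_{t-1}/(2NK)$ for $1\le t<N$. Both levels therefore have $\Lambda_t\ge1/(4NK)\ge N^{-8}$.

**Lemma A.2.** *There is an absolute constant $c>0$ such that, if $\lambda\le N^c$ and $N$ is large, then $F_T(P)\le F_T(U)-N^{-20}$ for every middle level $T$.*

**Lemma A.3.** *For every fixed $c>0$, the same conclusion holds if $\lambda>N^c$ and $N$ is large.*

All asymptotic estimates below are uniform in $K$, $P$, $s$, the level, and the chosen players and arms.

#### A.5.2 Proof of Theorem 3.5

**(1) Reduced equilibria.** Let $P\ne U$ be reduced. If $K\ge C_0N^5$, apply Lemma A.1. Otherwise a large value of $N+K$ forces $N$ to be large.

For high $T$, the inequality $F_T(P)\le F_T(U)$ follows from (a) and equation (1). For middle $T$, it follows strictly from Lemmas A.2 and A.3. For low $T$, let $t_0$ be the first level that is not low. It is middle by (b), so
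$$F_T(P)\le F_{t_0}(P)\le F_{t_0}(U)-N^{-20}\le F_T(U)+Ne^{-\ell^2}-N^{-20}<F_T(U).$$
Level 0 is never high. This proves the theorem for reduced equilibria whenever $N+K\ge N_1$, for an absolute integer $N_1$.

**(2) Removing private arms.** Suppose that some arm is used only by player $i$. Then $\theta_i=0$, so all $r$ arms in that player's support are private. Make the player uniform on these arms. This preserves the law of $X$. It also preserves the equilibrium, because the smallest expected load among these arms does not decrease. Do this for every such player.

If the resulting equilibrium is not reduced, one of these players has $r\lambda\le1$. Delete that player and the $r$ arms. What remains is an equilibrium with the same law of $X$, and its average load is $\lambda'=(N-1)/(K-r)\le\lambda$.

Let $U'$ be the uniform profile of the smaller game. Add one player to $U'$ who puts probability $\lambda$ on each deleted arm and $\lambda-\lambda'$ on each other arm. The result is a balanced profile of the original game. Adding a player cannot lower $X$, so Theorem 3.4 gives
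$$V_t(U')\ge V_t(U)\quad\text{for all }t.\tag{8}$$
The inequality is strict at $t=N-1$.

**(3) Conclusion.** Repeat step (2) until one player remains or the equilibrium is reduced. Let the final size be $(N',K')$.

If $N'=1$ or $K'=1$, then $X$ has the same law as under the uniform profile of the final game, and (8) finishes the proof. Otherwise, if $N'+K'\ge N_1$, step (1) and (8) finish it. Strictness comes from (8) if a deletion occurred, and from step (1) if none did.

In the remaining case, $X<N_1$ always holds under $P$, and $\lambda\ge N'/K'\ge1/N_1$. We claim that $\mathbb E_U[X]>N_1$ once $N+K$ is large. This is immediate if $\lambda>N_1$. If $1/N_1\le\lambda\le N_1$, then $K\to\infty$ and $q_{N_1}$ is bounded below, so $V_{N_1}(U)\le e^{-Kq_{N_1}}\to0$. This proves the claim. Thus
$$F_T(P)\le\max\{T,N_1\}\le F_T(U),$$
strictly for $T=0$. ∎

#### A.5.3 Proof of Lemma A.1

For $t\ge2$, we have $\Lambda_t\le N^3/(6K^2)$, so (7) applies. This handles $T\ge2$. Since $F_0=F_1=\mathbb E[X]$, it remains to compare expectations. Apply (2) to $g(y)=\max_ky_k$, and put $\varepsilon=N^2/K$.

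For a load vector $Y$, let $D=\sum_k\binom{Y_k}2$ count the colliding pairs. For $Y=M^{-i}$ or $Y=M^{-il}$, we have
$$\mathbb E_s[D]\le\tfrac12\sum_k\mathbb E_s[Y_k]^2\le\varepsilon .$$

Take $Y=M^{-i}$. Then $Y_k(1-D)\le\mathbb I[k\in A]\le Y_k$. Conditioning on one player choosing arm $k$ gives
$$\mathbb E_s[Y_kD]\le\mathbb E_s[Y_k]\,(\varepsilon+2\lambda)=O(\lambda\varepsilon).$$
The average of $\mathbb E_s[M^{-i}_k]$ over $i$ is $(1-1/N)(\lambda+s\delta_k)$. Since $\|\delta\|_1\le4G/\lambda$, the first term of (2) equals $s(1-1/N)\|\delta\|^2+O(\varepsilon G)$.

Now take $Y=M^{-il}$. If $N=2$, the quadratic form in (6) equals $\|d\|^2$. If $N\ge3$, it equals
$$\sum_{k\in A\cup B}d_k^2-\Bigl(\sum_{k\in A}d_k\Bigr)^2\ \ge\ \mathbb I[D=0]\,\|d\|^2-\Bigl(\sum_k|d_k|Y_k\Bigr)^2 .$$
By independence of the players and Cauchy–Schwarz, the last square has expectation at most $(2\lambda+2\varepsilon)\|d\|^2$. So the form has expectation at least $(1-O(\varepsilon))\|d\|^2$.

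Using (3), we obtain
$$\frac{\mathrm d}{\mathrm ds}\mathbb E_s[X]\le-s\bigl(\|P-U\|^2-\|\delta\|^2\bigr)+O(\varepsilon G)=-sG+O(\varepsilon G).$$
The integral over $[0,1]$ is negative when $C_0$ is large. ∎

#### A.5.4 Proof of Lemma A.2

In this proof, $a\lesssim b$ and $a=\tilde O(b)$ mean $|a|\le N^{Cc}b$ for large $N$, where $C$ is an absolute constant independent of $c$. We choose $c$ small at the end.

Fix a middle level $t$ and write $q=q_t$. We will show that
$$\log V_t(P)\ge\log V_t(U)+\frac{qG}{4\lambda^2}.\tag{9}$$
This implies the lemma. Indeed, by (9) and (a), we have $V_t(P)\ge V_t(U)$ for all $t\ge T$. By (b), some middle level $t\ge T$ has $\Lambda_t\le1/2$, and hence $V_t(U)\ge1/2$. At that level, (9) gives
$$V_t(P)-V_t(U)\ge\frac{qG}{8\lambda^2}\ge\frac{q}{40N^2}\ge N^{-20}.$$

**(1) Tail bounds.** We have $K\ge N^{1-c}$, so $q\le\ell^2/K\to0$ and $\Lambda_0\ge K\nu/2>\ell^2$. Thus $t\ge1$. As in (a), either $t\ge\lambda+3$ or $\lambda\le1/3$.

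Put $u=(t+1)/\max\{1,\lambda\}$. If $u\ge e$, then
$$N^{-14}\le q\le\Bigl(\frac{e\lambda}{t+1}\Bigr)^{t+1}\le(e/u)^u .$$
So $u=o(\log N)$, and in particular $t\lesssim1$.

Let $\pi=e^{-\lambda}\lambda^t/t!$. Since $q\ge\mathbb P[\mathrm{Bin}(N,1/K)=t+1]\ge(1-o(1))\pi\lambda/(t+1)$,
$$\pi\lesssim q/\lambda\lesssim1/N.\tag{10}$$

Let $Y$ be the load vector of any set of players under $P_s$, and put $x=t/\lambda>1$. Since $\nu x\le u$,
$$\mathbb E[x^{Y_k}]\le e^{(\lambda+\nu)(x-1)}\le e^{t-\lambda+u}.$$
Markov's inequality, Stirling's formula and Lemma B.1(i) now give, for $j\ne k$,
$$\mathbb P[Y_k\ge t]\lesssim\pi,\qquad\mathbb P[Y_k\ge t-1]\lesssim\pi/\lambda,\qquad\mathbb P[Y_j\ge t,\,Y_k\ge t]\lesssim\pi^2.\tag{11}$$
Let $\sigma\lesssim1/N$ be a common upper bound for the first probability.

**(2) Conditioning on one or two arms.** Fix $s<1$. For a set $I$ of players, let $V(I)$ be the probability that their loads are all at most $t$.

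Let $J$ be a set of one or two arms. Condition on which players of $I$ choose which arms of $J$, and let $S$ be the set of those players. Let $\rho$ be the conditional probability that all loads outside $J$ are at most $t$. Then
$$\rho\le\frac{V(I\setminus S)}{1-2\sigma}.\tag{12}$$
To see this, note that $\rho$ is the corresponding probability for $I\setminus S$, given that none of these players chooses an arm of $J$. Any other pattern of choices in $J$ removes players from the outside arms, so it gives a probability of at least $\rho$. The patterns with loads at most $t$ on $J$ have total probability at least $1-2\sigma$.

We next show by induction on $|I|$ that
$$V(I\cup\{i\})\ge(1-2\sigma)V(I).\tag{13}$$
The induction hypothesis gives $V(I\setminus S)\le(1-2\sigma)^{-|S|}V(I)$. So by (12), the loads $Y$ of $I$ satisfy
$$\mathbb P[Y_k=t,\ \max Y\le t]\le\sigma(1-2\sigma)^{-t-1}V(I)\le2\sigma V(I).\tag{14}$$
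Averaging over the arm $k$ chosen by player $i$ proves (13).

Now let $I$ omit one or two players, and write $V=V_t(P_s)$. Consider the probability that all the other loads are at most $t$, given one of the events
$$\{Y_k=t-1\},\qquad\{Y_k=t\},\qquad\{Y_j=Y_k=t\}.$$
By (12) and (13), it is at most $(1-2\sigma)^{-2t-1}V(I)$. By Lemma B.1(ii) and (14), it is at least $(1-2\sigma)V(I)$. Together with (13), this shows that
$$\text{each of these three conditional probabilities equals }V\bigl(1+\tilde O(1/N)\bigr).\tag{15}$$

**(3) The effect of dependence.** Define
$$R(s)=\log V_t(P_s)+\sum_k\mathbb P_s[M_k>t].$$
Its derivative is given by (2) with $f(y)=\mathbb I[\max y\le t]/V+\sum_k\mathbb I[y_k>t]$, where $V$ is frozen at its current value. We have
$$\Delta_kf(y)=\mathbb I[y_k=t]\Bigl(1-\frac{\mathbb I[y_m\le t\text{ for all }m\ne k]}V\Bigr).$$
By (11) and (15), $\mathbb E_s[\Delta_kf(M^{-i})]=\tilde O(\pi/N)$. For $Y=M^{-il}$ and $j\neq k$, the same estimates give
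$$\mathbb E_s[\Delta_k\Delta_kf(Y)]=\tilde O\Bigl(\frac\pi{\lambda N}\Bigr),\qquad\beta_{jk}:=\mathbb E_s[\Delta_j\Delta_kf(Y)]=\mathbb P[Y_j=Y_k=t]\bigl(1+\tilde O(1/N)\bigr).$$
By Proposition 3.1, (3) and (10), the first term of (2) and the diagonal part of its second term are both $\tilde O(qG/(\lambda^2N))$.

For the off-diagonal part, put $\eta=N^{-1/4}$. Call arm $k$ *special* if $|\delta_k|>\eta\lambda$, or if $|p_{ak}-1/K|>\eta\lambda$ for some player $a$. By Proposition 3.1, there are at most $9G/(\eta\lambda)^2$ special arms.

Suppose that neither $j$ nor $k$ is special. All entries of $P_s$ in these two columns are at most $2\eta\lambda$, and $Y_j,Y_k$ have means $\lambda(1+O(\eta))$. Write $(t!)^2\,\mathbb P[Y_j=Y_k=t]$ as a sum over ordered lists of $2t$ distinct players, the first $t$ choosing $j$ and the last $t$ choosing $k$.

- The products of their choice probabilities sum to $\lambda^{2t}(1+O(t^2\eta))$.
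- For each list, all other players avoid both arms with probability $\exp(-2\lambda+O(t\eta\lambda+\eta\lambda^2))$.

Hence $\beta_{jk}=\pi^2(1+\tilde O(\eta))$. For all other pairs, (11) gives $\beta_{jk}\lesssim\pi^2$.

The constant part of $\beta_{jk}$ contributes $\sum_{j\ne k}\pi^2d_jd_k=-\pi^2\|d\|^2\le0$. Using $\|d\|_1^2\le K\|d\|^2$ and $\|d\|_1\le2$ for the rest, we get
$$\sum_{j\ne k}\beta_{jk}d_jd_k\le\tilde O\Bigl(\pi^2\eta K\|d\|^2+\pi^2\sum_{k\text{ special}}|d_k|\Bigr).$$
By (3) and (10), applying $\langle\cdot\rangle$ to the right side gives
$$\tilde O\Bigl(\pi^2\eta KG+\frac{\pi^2G}{\eta^2\lambda}\Bigr)=\tilde O\Bigl(\eta+\frac1{N\eta^2}\Bigr)\frac{qG}{\lambda^2}.$$
Thus $R'(s)\ge-N^{Cc-1/4}\,qG/\lambda^2$. Choose $c$ small enough that $Cc<1/8$ for each of the finitely many constants $C$ used above. Integrating gives
$$R(1)-R(0)\ge-\frac{qG}{4\lambda^2}.\tag{16}$$

**(4) The main term.** We claim that
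$$\sum_k\mathbb P_P[M_k>t]\le\Lambda_t-\frac{qG}{2\lambda^2}.\tag{17}$$
For $t\ge2$, this follows from Proposition 3.2.

For $t=1$, we have $\lambda\le1/3$ and $N^2/(4K)\le\Lambda_1\le\ell^2$, so $\lambda\to0$. Put $\psi(y)=\binom y2-\mathbb I[y\ge2]$. Then $0\le\Delta\psi(y)\le y(y-1)$ and $0\le\Delta^2\psi(y)\le2y$. On any of our loads, these have expectations at most $4\lambda^2$ and $4\lambda$. By (2), the expectation of $\sum_k\psi(M_k)$ changes by $O(\lambda G)$ between $U$ and $P$.

The expectation of $\sum_k\binom{M_k}2$ is $\frac12\sum_i\theta_i$, which drops by exactly $G/2$. So the left side of (17) equals $\Lambda_1-G/2+O(\lambda G)$. Since $q\le\lambda^2/2$, (17) follows.

Combining (16) and (17) proves (9). ∎

#### A.5.5 Proof of Lemma A.3

In this proof, $\lesssim$, $\gtrsim$ and $\tilde O$ hide factors $N^{o(1)}$. Fix a middle level $T$ and write $q=q_T$, so that $N^{-9}\le q\lesssim1/K$. Put
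$$\tau=\sqrt{\lambda(1-1/K)},\qquad z=\max\{0,(T-\lambda)/\tau\},\qquad\lambda_s=(1-s)\lambda .$$

**(1) Tail and local estimates.** Let $Y$ be the load vector of any set of players under $P_s$. Each $Y_k$ has mean at most $\lambda+1$. Since $\ell^3/\sqrt\lambda\to0$, Lemma B.3 and a Taylor expansion give
$$\mathbb P[Y_k\ge\lambda+u\tau]\le2e^{-u^2/2}\qquad(0\le u\le\ell).\tag{18}$$
In particular, $z=O(\sqrt\ell)$.

Let $W$ be the load vector of $n=N(1+O(\ell^{-2}))$ uniform players. Let $0\le u=O(\sqrt\ell)$, and let $a,b$ be integers of the form $n/K+(u+O(1))\tau$. Stirling's formula gives
$$\mathbb P[W_j=a]\gtrsim\frac{e^{-u^2/2}}{\sqrt\lambda},\qquad\mathbb P[W_j=a,\,W_k=b]\gtrsim\frac{e^{-u^2(K-1)/(K-2)}}\lambda,\tag{19}$$
the second bound for $K\ge3$. These are the Gaussian densities with correlation $-1/(K-1)$. The cubic error terms are $o(1)$, and $e^{O(u)}=N^{o(1)}$.

Summing the first bound over $\Theta(\tau)$ values with $n=N$ gives $q\gtrsim e^{-z^2/2}$. So (18) implies
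$$\mathbb P[Y_k\ge T-\sqrt\lambda\,]\lesssim q.\tag{20}$$

Apply (2) to $g(y)=\max\{T,y_1,\dots,y_K\}$. By (6), (20) and Proposition 3.1, its first term is $\tilde O(qG/\lambda)$.

From now on, let $Y=M^{-il}$. Put $w_{jk}=\mathbb P[j,k\in A]$ and $b_j=\mathbb P[j\in B]-\sum_{k\ne j}w_{jk}$. Equation (6) becomes
$$Q:=d^\top\mathbb E_s[\nabla^2g(Y)]\,d=\sum_jb_jd_j^2+\sum_{j<k}w_{jk}(d_j-d_k)^2.\tag{21}$$

To sample $Y$, let each player independently choose uniformly with probability $1-s$, and follow $P$ otherwise. Condition on who chooses uniformly and on the choices of the others. Then $Y=y+W$, where $y$ is fixed and $W$ is a uniform multinomial vector. Steps (2) and (3) assume $K\ge3$.

**(2) The diagonal terms are almost nonnegative.** Put $\gamma_j=\mathbb P[Y_j=T-1,\ \max Y<T]$. We claim that
$$b_j\ge\gamma_j-\tilde O\Bigl(\frac q{1+\lambda_s}\Bigr).\tag{22}$$
We always have $\mathbb P[j\in B]\ge\gamma_j$. By (20) and Lemma B.1(i), we also have $\sum_kw_{jk}\lesssim Kq^2\lesssim q$. This proves (22) when $\lambda_s\le\ell^{10}$.

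Suppose that $\lambda_s>\ell^{10}$, and put $H=\lfloor\sqrt{\lambda_s}/\ell\rfloor$. Except with probability $N^{-\omega(1)}$, every $W_k$ is within $\ell\sqrt{\lambda_s}$ of $\lambda_s$. Let $h$ be an integer vector with zero sum and $\|h\|_1\le4H$. Shifting such a value of $W$ by $h$ multiplies its multinomial probability by $\prod_kW_k!/(W_k+h_k)!$. This is a ratio of two products of $\|h\|_1/2$ factors, each equal to $\lambda_s(1+O(1/H))$. Hence, for every set $E$ of load vectors,
$$\mathbb P[Y\in E]\le e^{O(\|h\|_1/H)}\,\mathbb P[Y\in E+h]+N^{-\omega(1)}.\tag{23}$$
The last term is negligible in all estimates below, because $q\ge N^{-9}$.

The translates of $\{Y_j=Y_k\ge T\}$ by $a(e_j-e_k)$, for integers $0\le a<H$, are disjoint. On each of them, both loads are at least $T-\sqrt\lambda$. By (23), (20) and Lemma B.1(i),
$$w_{jk}\lesssim q^2/H.\tag{24}$$

Next consider the event that three distinct loads $Y_j,Y_k,Y_m$ are at least $T-1$ and pairwise within 1. Its translates by $3a(e_j-e_m)+3a'(e_k-e_m)$, for integers $0\le a,a'<H/3$, are disjoint. The same argument gives
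$$\mathbb P[j,k,m\in A\cup B]\lesssim q^3/H^2.\tag{25}$$

Fix $j$. For each $k\ne j$, let $E_k=\{A=\{j,k\},\ B=\emptyset\}$, and choose an arm $m\notin\{j,k\}$. On the translate $E_k+e_m-e_j$, we have $A=\{k\}$ and $j\in B$. These translates are disjoint for different $k$. They are also disjoint from the event defining $\gamma_j$, on which $A=\emptyset$. So (23) gives
$$\mathbb P[j\in B]\ge\gamma_j+\bigl(1-O(1/H)\bigr)\sum_{k\ne j}\mathbb P[Y\in E_k]-N^{-\omega(1)}.$$
By (24) and (25), the right side is at least
$$\gamma_j+\sum_{k\ne j}w_{jk}-\tilde O\Bigl(\frac{Kq^2+K^2q^3}{H^2}\Bigr).$$
Since $Kq\lesssim1$ and $H^2\gtrsim\lambda_s$, this proves (22).

**(3) A gain near $U$.** Let $s\le\ell^{-2}$, and fix arms $j\ne k$. Let $n$ be the number of uniform players. By Chebyshev's inequality, with probability at least $1/2$ we have
$$y_j,\,y_k=s\lambda+O(\sqrt\lambda),\qquad n/K=\lambda_s+O(\sqrt\lambda).$$
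So the bounds (19) also hold for $Y_j,Y_k$ at integers of the form $\lambda+(u+O(1))\tau$.

Put $z_*=\sqrt{2\log(4K)}$. By (18), $\mathbb P[\max Y<\lambda+z_*\tau]\ge1/2$. There are two cases.

- Suppose that $T\ge\lambda+z_*\tau$. Lemma B.1(ii), (19) and (18) give
$$\gamma_j\ge\tfrac12\,\mathbb P[Y_j=T-1]\gtrsim e^{-z^2/2}/\sqrt\lambda\gtrsim q/\sqrt\lambda .$$
- Suppose that $T<\lambda+z_*\tau$. For each integer $t\in[\lambda+z_*\tau,\ \lambda+(z_*+1)\tau]$, Lemma B.1(ii) and (19) give
$$\mathbb P[Y_j=Y_k=t,\ \max Y\le t]\ge\tfrac12\,\mathbb P[Y_j=Y_k=t]\gtrsim\frac1{K^2\lambda}.$$
Summing over $t$ yields $w_{jk}\gtrsim1/(K^2\sqrt\lambda)\gtrsim q/(K\sqrt\lambda)$.

We have $\sum_{j<k}(d_j-d_k)^2=K\|d\|^2$. In both cases, (21) and (22) therefore give, for all $s<1$,
$$Q\ge\Bigl(N^{-o(1)}\frac q{\sqrt\lambda}\,\mathbb I[s\le\ell^{-2}]-N^{o(1)}\frac q{1+\lambda_s}\Bigr)\|d\|^2.\tag{26}$$

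**(4) Two arms.** If $K=2$, then $d=(a,-a)$, and the quadratic form in (6) equals
$$a^2\bigl(|B|+2\,\mathbb I[|A|=2]\bigr)\ge0.$$
Since $Y_1+Y_2=N-2$, it is at least $a^2$ on the event $Y_1=\max\{T,\lceil N/2\rceil\}-1$. For $s\le\ell^{-2}$, this event has probability $\gtrsim q/\sqrt\lambda$, by the first bound of (19) applied as in step (3). So (26) also holds for $K=2$.

**(5) Integration.** Insert (26) into (2) and use (3). Since $\int_0^1(1+\lambda_s)^{-1}\,\mathrm ds=\log(1+\lambda)/\lambda$, we obtain
$$F_T(U)-F_T(P)\ge qG\Bigl(\frac{N^{-o(1)}}{\sqrt\lambda}-\frac{N^{o(1)}}\lambda\Bigr).$$
The first term dominates because $\lambda>N^c$. Finally, $q\ge N^{-9}$, $G\ge1/(5N^2)$ and $\lambda\le N$. So the right side exceeds $N^{-20}$ for large $N$. ∎

## B Auxiliary Lemmas

**Lemma B.1 (Dubhashi and Ranjan, 1998).** *Let $Y$ be the load vector of players who choose independently from arbitrary distributions, and let $J$ be a set of arms.*

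*(i) (Negative association.) For all numbers $a_k$,*
$$\mathbb P[Y_k\ge a_k\text{ for all }k\in J]\le\prod_{k\in J}\mathbb P[Y_k\ge a_k].$$
*The same holds for the events $Y_k\le a_k$.*

*(ii) (Negative regression.) The probability $\mathbb P[Y_m\le t\text{ for all }m\notin J\mid Y_J=y]$ is nondecreasing in $y$, over the values $y$ of positive probability. In particular, it is at least $\mathbb P[Y_J\le y,\ Y_m\le t\text{ for all }m\notin J]$.*

**Lemma B.2 (Darroch, 1964).** *The probability mass function of a sum of independent Bernoulli variables is nonincreasing on the integers that are at least its mean.*

**Lemma B.3 (Hoeffding, 1963).** *Let $Z$ be a sum of at most $N$ independent Bernoulli variables with $\mathbb E[Z]\le Np$. For $p<a<1$,*
$$\mathbb P[Z\ge Na]\le\exp\Bigl(-N\Bigl(a\log\frac ap+(1-a)\log\frac{1-a}{1-p}\Bigr)\Bigr).$$

**Lemma B.4 (Theorems 2.10, 2.30 and 3.10 in Brändén and Huh, 2020; Theorem 3.5 in Gurvits, 2009).** *Let $\mathcal J$ be a nonempty set of nonnegative integer vectors of sum $N$. Suppose that it is M-convex: whenever $\alpha,\beta\in\mathcal J$ and $\alpha_k>\beta_k$, there is an index $j$ with $\alpha_j<\beta_j$ and $\alpha-e_k+e_j\in\mathcal J$. Let $h(x)=\sum_{\alpha\in\mathcal J}x^\alpha/\alpha!$, and let $p_1,\dots,p_N$ be nonnegative vectors. Then $f(y)=h(\sum_iy_ip_i)$ is strongly log-concave, and its coefficient of $y_1\cdots y_N$ is at least*
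$$\frac{N!}{N^N}\,\inf_{y>0}\frac{f(y)}{y_1\cdots y_N}.$$
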